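# Spectral Clustering Needs Exactly One Derivative: Sharp Guarantees from a Fisher–Buser Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi–Malik spectral clustering splits a dataset by thresholding an eigenvector of a kernel graph. On a large sample from a density $p$, it is modeled by the spectral cut of $p^2$. Chu, Miller and Walkington proved that this cut has low isoperimetry when $p$ varies by a bounded factor on unit balls, and that it is poor on a "square-root trough". Their condition excludes every density that vanishes somewhere or has Gaussian tails.

We determine how much smoothness the unmodified method needs. Suppose $p$ has bounded $C^\beta$ norm, in a sense suited to unbounded supports, and has a bisection of isoperimetry $\Phi\to0$. In dimension at least four, the worst-case isoperimetry of the spectral cut tends to zero if and only if $\beta\ge1$. It is inverse polylogarithmic for $\beta=1$, of exact order $\Phi^{(\beta-1)/(2\beta-1)}$ for $1<\beta\le5/2$, and of exact order $\Phi^{3/8}$ for larger $\beta$.

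Our key tool is a dimension-free Buser inequality in which Fisher information replaces curvature. It is tight up to a constant on the square-root trough. The same inequality holds for the Gaussian kernel graph of every finite dataset, with constants independent of sample size, dimension and bandwidth.

## 1 Introduction

The algorithm of Shi and Malik [SM00] joins data points by Gaussian weights of bandwidth $\sigma$, computes the second eigenvector of the normalized Laplacian, and returns its best level set. The usual justification is the graph Cheeger inequality [AM85]. On large datasets, however, a cut of isoperimetry $\Phi$ has graph conductance of order $\sigma\Phi$. Cheeger's inequality then promises only an output of isoperimetry $O(\sqrt{\Phi/\sigma})$, which says nothing as $\sigma\to0$.

Chu, Miller and Walkington [CMW23] asked when the method works in this regime. They studied its continuous form, the spectral cut of $p^2$ [GS18]. For general densities, they obtained a guarantee by reweighting both the algorithm and the objective. For the original algorithm and objective, they gave one sufficient condition and one bad example, $p=\sqrt{|x|+\epsilon}$ on a long rectangle. The range between the two was left open. It contains, for instance, all smooth densities of compact support.

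**Our Contribution:** We answer the question for the original algorithm and objective on the whole Hölder scale.

| Smoothness of $p$ | Worst isoperimetry of the spectral cut, given a bisection of isoperimetry $\Phi$ |
|---|---|
| $0<\beta<1$ | $\Omega(1)$ |
| $\beta=1$ (Lipschitz) | $(\log\frac1\Phi)^{-\Theta(1)}$ |
| $1<\beta\le\frac52$ | $\Theta(\Phi^{(\beta-1)/(2\beta-1)})$ |
| $\beta\ge\frac52$ | $\Theta(\Phi^{3/8})$ |

The trough has smoothness $1/2$, so one might expect the threshold to lie there. It is higher because two clusters can interlock at all scales. At the other end, no amount of smoothness yields the familiar $\sqrt\Phi$ guarantee.

All the upper bounds come from one inequality. For every $p$ with a square-integrable gradient and a bisection of isoperimetry $\Phi$,

$$\lambda_2\lesssim\Phi^2+\frac{I}{\log^2(2+\sqrt I/\Phi)},\qquad I=\frac{\int|\nabla p|^2}{\int p^2},$$

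and the bound improves to a power of $\Phi$ when $\nabla\log p$ has higher moments. It needs no curvature bound, positivity or continuity. We also prove it for the kernel graph of an arbitrary finite point set, where $I$ can be computed from pairwise distances.

### 1.1 Road Map

The rest of Section 1 gives definitions, our main theorem (Theorem 1.5), our key tool (Theorem 1.6), its version for datasets (Theorem 1.9), and past work. Section 2 proves the displayed inequality in one dimension. Section 3 describes the general technique, and Section 4 lists open questions.

Appendix A proves the lower bounds. Appendix B derives the upper bounds from Theorem 1.6. Appendix C proves Theorem 1.6, and Appendix D proves the results on datasets.

### 1.2 Definitions

Throughout, $p\ge0$ is a nonzero function in $L^2(\mathbb R^d)$, and $\mu$ is the probability measure proportional to $p^2\,dx$. Multiplying $p$ by a constant changes nothing, so we need not require $\int p=1$. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ when this holds in both directions. Constants are absolute unless we say otherwise.

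**Definition 1.1.** The **perimeter** $\operatorname{Per}(A)$ is the infimum of $\liminf_k\int|\nabla g_k|\,d\mu$ over Lipschitz functions $g_k:\mathbb R^d\to[0,1]$ converging to $1_A$ in $L^1(\mu)$. The **isoperimetry** of $A$ is

$$\Phi(A)=\frac{\operatorname{Per}(A)}{\min(\mu(A),1-\mu(A))}.$$

A **bisection** is a set with $\mu(A)=1/2$.

For continuous $p$ and smooth bounded $A$, the perimeter is $\int_{\partial A}p^2/\int p^2$.

**Definition 1.2.** The **fundamental eigenvalue** $\lambda_2(p)$ is the infimum of $\int|\nabla u|^2d\mu/\operatorname{Var}_\mu(u)$ over bounded Lipschitz $u$. A **fundamental eigenfunction** $u_2$ is an $L^2(\mu)$ limit of a minimizing sequence with mean $0$ and variance $1$. The **spectral cut** is its best level set, which has isoperimetry

$$\Phi_{\rm spec}(p)=\inf_t\Phi(\{u_2>t\}).$$

This is the unweighted spectral cut of $p^2$ in [CMW23]. Cheeger's inequality [Che70] says that

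$$\Phi_{\rm spec}(p)\le2\sqrt{\lambda_2(p)}.\tag{1.1}$$

If no eigenfunction exists, our upper bounds apply to the level sets of near-minimizers.

**Definition 1.3.** Let $\beta>0$ and $k=\lceil\beta\rceil-1$. The $C^\beta$ norm on a cube is the largest of the sup norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. In particular, $\beta=1$ means Lipschitz. We call $p$ **$(\beta,M)$-smooth** if

$$\sum_{z\in\mathbb Z^d}\|p\|^2_{C^\beta(z+[-1,1]^d)}\le M^2\int p^2.$$

Every compactly supported $C^\beta$ density and every finite Gaussian mixture is $(\beta,M)$-smooth for some $M$.

**Definition 1.4.** Let $p\in H^1(\mathbb R^d)$, meaning that $p$ and its weak gradient are in $L^2$. Let $X\sim\mu$, and let $N$ be an independent standard normal. The **Fisher information** and **roughness** of $p$ are

$$I=\mathbb E|\nabla\log p(X)|^2=\frac{\int|\nabla p|^2}{\int p^2},\qquad \omega(r)=\mathbb E\big(r|N|\,|\nabla\log p(X)|-1\big)_+^2.$$

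For $m,\Phi>0$, the **Buser bound** is

$$B(p,m,\Phi)=\Phi^2+\min\left\{\frac{I/m}{\log^2\big(2+\sqrt{I/m}/\Phi\big)},\ \ \inf_{s>0}\Big(\frac\Phi s+\frac{\omega(s)}{ms^2}\Big)\right\}.$$

The classical Fisher information of $\mu$ is $4I$. The function $\omega(r)/r^2$ is nondecreasing and at most $I$.

### 1.3 Main Theorems: The Smoothness Threshold and Fisher–Buser

**Theorem 1.5 (Smoothness Threshold).** *Fix $d\ge4$, $\beta>0$ and a sufficiently large $M$. Let $\mathcal W(\Phi)$ be the supremum of $\Phi_{\rm spec}(p)$ over $(\beta,M)$-smooth densities on $\mathbb R^d$ that have a bisection of isoperimetry at most $\Phi$. For small $\Phi$, with constants depending on $d,\beta,M$:*

1. *If $\beta<1$, then $\mathcal W(\Phi)\gtrsim1$.*
2. *If $\beta=1$, then $\log^{-5}(1/\Phi)\lesssim\mathcal W(\Phi)\lesssim\log^{-1}(1/\Phi)$.*
3. *If $1<\beta\le5/2$, then $\mathcal W(\Phi)\approx\Phi^{(\beta-1)/(2\beta-1)}$.*
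4. *If $\beta\ge5/2$, then $\mathcal W(\Phi)\approx\Phi^{3/8}$.*

*The upper bounds hold for every $d$ and $M$. They also hold with bisections replaced by sets of any fixed mass $m\le1/2$, with constants depending on $m$.*

The upper bounds rest on the next theorem.

**Theorem 1.6 (Fisher–Buser Inequality).** *Let $p\in H^1(\mathbb R^d)$. If $\mu(A)=m\in(0,1/2]$ and $\Phi(A)\le\Phi$, then*

$$\lambda_2(p)\lesssim B(p,m,\Phi).$$

*The constant is absolute. In particular, it does not depend on $d$.*

Read in reverse, the theorem says that a spectral gap and finite Fisher information force an isoperimetric inequality. With $J=I/m$, we get $\Phi(A)\ge\sqrt J\exp(-C\sqrt{J/\lambda_2})$.

**Corollary 1.7 (Higher Moments).** *Suppose also that $\mu(|\nabla\log p|>t)\le(R/t)^q$ for all $t>0$, where $q>2$. Then, with a constant depending only on $q$,*

$$\lambda_2(p)\lesssim\Phi^2+(R^q/m)^{1/(q-1)}\,\Phi^{(q-2)/(q-1)}.$$

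*Proof.* Integrating the tail gives $\mathbb E(r|\nabla\log p(X)|-1)_+^2\le\int_1^\infty2(t-1)(Rr/t)^q\,dt\lesssim(Rr)^q$. Hence $\omega(s)\lesssim(Rs)^q$. Take $s=(m\Phi/R^q)^{1/(q-1)}$. ∎

Appendix A.2 shows that the squared logarithm in Theorem 1.6 and the power of $\Phi$ in Corollary 1.7 are optimal, as are the resulting bounds on $\Phi_{\rm spec}$.

#### 1.3.1 Theorems for Finite Datasets

**Definition 1.8.** Given $x_1,\dots,x_n\in\mathbb R^d$ and $\sigma>0$, the **kernel graph** $G$ has weights $w_{ij}\propto e^{-|x_i-x_j|^2/2\sigma^2}$, including $i=j$, normalized so that $\sum_{i,j}w_{ij}=1$. Put

$$\operatorname{vol}(S)=\sum_{i\in S}\sum_jw_{ij},\qquad\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad\Phi_G(S)=\frac{\operatorname{cut}(S)}{\sigma\min(\operatorname{vol}S,\operatorname{vol}S^c)}.$$

Let $\mathcal E_G(f)=\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2$, and let $\operatorname{Var}_G$ denote variance under vol. Then $\lambda_2(G)=\min_f\mathcal E_G(f)/\operatorname{Var}_G(f)$, and the **Shi–Malik cut** is the level set of a minimizer with least $\Phi_G$.

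A single cut may remove only outliers, so we also consider the standard recursion. **Repeated Shi–Malik with balance $b$** removes the smaller side of the Shi–Malik cut and turns the severed edges into self-loops. It repeats until the removed set has volume at least $b$, and returns that set.

**Theorem 1.9 (Fisher–Buser for Every Dataset).** *Let $x_1,\dots,x_n$ and $\sigma$ be arbitrary, and let $\hat p(x)=\sum_ie^{-2|x-x_i|^2/\sigma^2}$. Suppose $\operatorname{vol}(S)=m\in(0,1/2]$ and $\Phi_G(S)\le\Phi$, and put $B=B(\hat p,m,\Phi)$. Then, with absolute constants:*

1. *$\lambda_2(G)\lesssim\sigma^2B$, and the Shi–Malik cut has $\Phi_G\lesssim\sqrt B$.*
2. *For $0<b\le2^{-13}m$, repeated Shi–Malik returns a set with volume in $[b,3/4]$ and $\Phi_G\lesssim\sqrt B$.*

A Gaussian integral gives the Fisher information of $\hat p$ explicitly:

$$I(\hat p)=\frac{2d}{\sigma^2}-\frac4{\sigma^4}\cdot\frac{\sum w_{ij}^2|x_i-x_j|^2}{\sum w_{ij}^2}.$$

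For independent samples from $p\in H^1$, it converges in probability to $I(p)$ when $\sigma\to0$ and $n\sigma^{d+2}\to\infty$ (Appendix D.3). So the guarantee does not deteriorate as the dataset grows. To compare with a cut of the density itself, a weaker bandwidth condition suffices.

**Theorem 1.10 (Large Samples).** *Let $p\in H^1(\mathbb R^d)$ be a probability density, and let $A,m,\Phi$ be as in Theorem 1.6. Draw $x_1,\dots,x_n$ independently from $p$, with $\sigma\to0$ and $n\sigma^d\to\infty$. With probability tending to $1$, both conclusions of Theorem 1.9 hold with $B=B(p,m,\Phi)$.*

### 1.4 Past Work and Contributions

#### 1.4.1 Spectral Clustering on Large Datasets

Consistency theorems identify the limit of spectral clustering for fixed bandwidth [LBB08] and for vanishing bandwidth [GS18]. They do not compare that limit with the best cut. Recovery theorems for spectral methods and their relatives assume well-separated, internally well-connected clusters [SWY15, LS20, GBT21]. We assume only that a good cut exists.

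The closest work is [CMW23] and its predecessor [CMWW20]. When $p$ varies by a bounded factor on unit balls, [CMW23] proves $\lambda_2=O(d(\Phi+\Phi^2))$. For $|\nabla\log p|\le1$, Theorem 1.6 gives $\lambda_2\lesssim\Phi^2+\Phi\sqrt{\log(2+1/(m\Phi))}$. In that case their bound is better in $\Phi$ and $m$, and ours is better in $d$.

For Lipschitz densities, [CMWW20] shows that Cheeger–Buser inequalities of the classical form fail for the standard weights, and proposes other weights. We find the inequality that does hold when the weights are left alone.

#### 1.4.2 Cheeger and Buser Inequalities

**For Manifolds and Densities:** Buser's inequality [Bus82] and its dimension-free forms [Led04, Mil09, DM21] assume a lower curvature bound. Recent isoperimetric results allow unbounded curvature but still need control of it along diffusion paths [SW26]. For a density, curvature involves second derivatives. Theorem 1.6 uses one integral of the first derivative.

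**For Graphs:** Discrete Buser inequalities such as [KKRT16] assume a discrete curvature bound. Theorem 1.9 assumes none.

**Borrowed Ideas:** Smoothing an indicator to get a test function is the method of [Led04, CMWW20, CMW23]. A qualitative ancestor of our logarithmic bound is the fact that the diffusion associated with $p^2$ avoids the zeros of $p\in H^1$ [MZ85]. Lemma C.4 follows the doubling argument behind Marchaud's inequality. Lemma B.1 is in the spirit of [Gla63, FP78, GG13]. Hiding a good cut behind a long extra direction is due to [GM98] and is used in [CMW23]. The analysis of repeated cuts is standard; see [KVV04].

## 2 A simple proof of Fisher–Buser in one dimension

This section shows where the logarithm comes from. It is not used later.

Let $d=1$, and rescale so that $\int p^2=\int(p')^2=1$. Suppose the cut at $0$ is a bisection with small isoperimetry $\Phi=2p(0)^2>0$. For $b>0$, consider the function that is $0$ on $(-\infty,0]$, equals $1$ on $[b,\infty)$, and has derivative proportional to $p^{-2}$ in between. As long as $\mu([0,b])\le1/4$, this test function gives

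$$\lambda_2\lesssim\Big(\int_0^bp^{-2}\Big)^{-1}.$$

This is the easy half of the Hardy–Muckenhoupt inequality [Muc72].

Let $b$ be the first point where either $\mu([0,b])=1/4$ or $p(b)=\Phi^{1/4}$. In the first case,

$$\int_0^bp^{-2}\ge\frac1\Phi\int_0^bp^2=\frac1{4\Phi}.$$

In the second case, Cauchy–Schwarz gives

$$\frac14\log\frac1\Phi\le\log\frac{p(b)}{p(0)}\le\int_0^b\frac{|p'|}p\le\Big(\int_0^bp^{-2}\Big)^{1/2}.$$

In both cases $\lambda_2\lesssim1/\log^2(1/\Phi)$.

Cauchy–Schwarz is tight when $p'$ is proportional to $1/p$, that is, when $p^2$ is linear. This is the square-root trough.

## 3 Technique for Fisher–Buser in $d$ dimensions

In higher dimensions a cut may have enormous area, so small perimeter does not tell us at which scale to smooth it. Let $\bar D(r)$ be the probability that a Gaussian step of size $r$, started from $\mu$, crosses the cut. Smoothing the indicator at scale $r$ produces a test function of energy $O(\bar D(r)/r^2)$.

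A step that crosses a cut of small perimeter must usually pass through a dip in the density. This bounds $\bar D(r)$ by the perimeter and the roughness, and gives the second term in the minimum defining $B$. If only $I$ is known, however, it gives energy $O(I)$, which does not tend to zero with $\Phi$.

The main observation is that the energies at all dyadic scales *together* are $O(I)$. A nonnegative function cannot dip without bending, and its second differences are square-summable over scales. We average the test functions from $K\approx\log(\sqrt I/\Phi)$ scales. Their gradients have geometrically separated sizes, so the average has energy $O(I/K^2)$.

For datasets, we factor the Gaussian kernel as a convolution, which turns a graph cut into a cut of $\hat p$. We build the test function there, and return to the graph by taking its median around each data point.

For the lower bounds, we take an oscillating function $\zeta$ of one variable and use the median of $\zeta(x_1),\zeta(x_2),\zeta(x_3)$. Its positive and negative regions are two well-connected clusters that interlock at every scale.

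## 4 Conclusion and Open Questions

One derivative is the exact threshold for a uniform guarantee on the spectral cut, and one square-integrable derivative is enough. Some questions remain.

**The Lipschitz Endpoint.** We have not determined the power of the logarithm at $\beta=1$. Does it depend on the dimension?

**Low Dimensions.** For $\beta<5/2$, our lower bounds use four dimensions. Do the same exponents hold in the plane?

**Data on Manifolds.** For data on a lower-dimensional manifold, $I(\hat p)$ has order $\sigma^{-2}$, and Theorem 1.9 gives nothing beyond Cheeger's inequality. Is there a computable intrinsic substitute?

# Appendix

## A Densities whose Spectral Cut has Poor Isoperimetry

We prove the lower bounds of Theorem 1.5. In this appendix, constants may depend on $d$, $\beta$ and the exponent $a$ below.

### A.1 Adding a Long Direction

The next lemma reduces the task to finding densities with a good bisection and a comparatively large eigenvalue.

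**Lemma A.1.** *Let $p_0$ be positive and continuous on $\mathbb R^k$, with $k<d$ and $\lambda_2(p_0)\ge\lambda$ for some $\lambda\in(0,1]$. Put $T=\sqrt{2/\lambda}$ and*

$$p(x,y,z)=p_0(x)\,e^{-y^2/4T^2-|z|^2/4},\qquad y\in\mathbb R,\ z\in\mathbb R^{d-k-1}.$$

*Then $\Phi_{\rm spec}(p)\ge\sqrt{\lambda/\pi}$, and $\Phi(A\times\mathbb R^{d-k})\le\Phi(A)$ for every $A\subset\mathbb R^k$. If $p_0$ is $(\beta,M)$-smooth, then $p$ is $(\beta,O(M))$-smooth.*

*Proof.* The measure $\mu$ is the product of the measure of $p_0$, a Gaussian of variance $T^2$, and a standard Gaussian. The spectrum of a product consists of sums from the spectra of its factors. Since $T^{-2}<\min(\lambda,1)$, the fundamental eigenvalue is $T^{-2}$, and its eigenspace is spanned by $y$. The half-spaces $\{y>t\}$ have isoperimetry at least $\sqrt{2/\pi}/T$.

The second claim follows by using functions of $x$ alone in Definition 1.1. For the third, the $C^\beta$ norm of the Gaussian factor on the cube centered at $(y,z)$ is $O(e^{-y^2/8T^2-|z|^2/8})$, uniformly in $T\ge1$. The squares of these norms sum to $O(T)$, and the squared $L^2$ norm of the factor has order $T$. ∎

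### A.2 Troughs

For $a\ge1/2$ and small $\epsilon$, let

$$p_0(x)=(\epsilon^2+\tanh^2x)^{a/2}/\cosh x.$$

Then $p_0^2\approx\min(1,\epsilon+|x|)^{2a}e^{-2|x|}$, and the bisection $\{x>0\}$ has $\Phi\approx\epsilon^{2a}$. The Hardy–Muckenhoupt inequality for an even weight ([Muc72], [BGL14, §4.5]) gives

$$\frac1{\lambda_2(p_0)}\le4\sup_{x>0}\int_x^\infty p_0^2\int_0^xp_0^{-2}\lesssim1+\int_0^1(\epsilon+x)^{-2a}\,dx.$$

Also $|(\log p_0)'|\lesssim1+1/(\epsilon+|x|)$. We apply Lemma A.1 in three cases.

- **$a=1/2$, the square-root trough.** Here $I\approx\log(1/\epsilon)$ and $\lambda_2\gtrsim1/\log(1/\epsilon)\approx I/\log^2(\sqrt I/\Phi)$. So the logarithmic bound of Theorem 1.6 is tight, and so is the resulting bound on $\Phi_{\rm spec}$.
- **$a=(q-1)/2$ with $q>2$.** Here $\mu(|\nabla\log p|>t)\lesssim t^{-q}$, $\Phi\approx\epsilon^{q-1}$ and $\lambda_2\gtrsim\epsilon^{q-2}$. So Corollary 1.7 is tight in the same sense.
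- **$a=2$.** Every derivative of $p_0$ is $O(e^{-|x|})$ uniformly in $\epsilon$, so $p$ is $(\beta,O(1))$-smooth for every $\beta$. Here $\Phi_{\rm spec}\gtrsim\epsilon^{3/2}\approx\Phi^{3/8}$. This proves the lower bound in part 4 of Theorem 1.5.

### A.3 Interlocked Clusters

**Lemma A.2.** *For every $n\ge2$, there is a positive, integrable, $(\beta,O(1))$-smooth $p_0$ on $\mathbb R^3$ with a bisection of isoperimetry $O(2^{-(2\beta-1)n})$ and with $\lambda_2(p_0)\gtrsim\Gamma_n^{-2}$, where*

$$\Gamma_n=\sum_{j=1}^n2^{(\beta-1)j}\min(j,n+1-j)^{2+2\beta}.$$

*Proof (of the remaining lower bounds in Theorem 1.5).* The sum $\Gamma_n$ is $O(1)$ for $\beta<1$, is $O(n^5)$ for $\beta=1$, and is $O(2^{(\beta-1)n})$ for $\beta>1$. For $\beta>1/2$, take the least $n$ for which the isoperimetry bound in Lemma A.2 is at most $\Phi$. Lemma A.1 gives $\mathcal W(\Phi)\gtrsim1/\Gamma_n$, which is the claimed bound in each case. For $\beta\le1/2$, use the examples for $\beta=3/4$. ∎

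*Proof (of Lemma A.2).*

**The one-dimensional pattern.** Let $v_1,\dots,v_n$ be proportional to $\min(j,n+1-j)^{-2}$, with sum $1$. Put $\ell_j=2^{-j}v_j$. Then $v_1=v_n\approx1$, $v_{j+1}\approx v_j$ and $\ell_j\le\ell_1$.

Say that $t\in(0,1)$ has *generation* $j$ if it is an odd multiple of $2^{-j}$. To each $t$ of generation $j\le n$, assign a block consisting of a *negative* interval followed by a *positive* interval, each of length $\ell_j$. Lay the blocks end to end in increasing order of $t$. They tile $[0,1]$.

On an interval of generation $j$, let $\zeta$ be the sign of the interval times the smaller of $\ell_j/4$ and the distance to the interval's endpoints. Extend $\zeta$ periodically to $\mathbb R$. It is odd and $1$-Lipschitz.

Let $\pi_j^\pm$ be the uniform probability measure on the middle halves of the generation-$j$ intervals of sign $\pm$ in $[0,1]$. It has density $4/v_j$, and $\zeta=\pm\ell_j/4$ on its support. On the block labeled $t$, the distribution function of $\pi_j^\pm$ is within $2^{-j}$ of $t$.

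**The density.** Let $\epsilon=2^{-n}$, and define

$$H(x)=\operatorname{median}\big(\zeta(x_1),\zeta(x_2),\zeta(x_3)\big),\qquad\delta=\epsilon+|H|.$$

The function $\delta$ is even, bounded and $1$-Lipschitz. For any closed set $F$, there is a smooth function on $F^c$ that is comparable to $\operatorname{dist}(\cdot,F)$ and has $k$th derivatives $O(\operatorname{dist}(\cdot,F)^{1-k})$, with constants independent of $F$ [Ste70, Ch. VI, Theorem 2]. Apply this to the graph of $\delta$ in $\mathbb R^4$, restrict to $\mathbb R^3\times\{0\}$, and symmetrize. We get an even smooth $\tilde\delta\approx\delta$ with $|\nabla^k\tilde\delta|\lesssim\delta^{1-k}$. Set

$$p_0(x)=\frac{\tilde\delta(x)^\beta}{\cosh x_1\cosh x_2\cosh x_3}.$$

We have $|\nabla^k(\tilde\delta^\beta)|\lesssim\delta^{\beta-k}$. For $k=\lceil\beta\rceil-1$, it follows that $\nabla^k(\tilde\delta^\beta)$ changes by $O(|x-y|^{\beta-k})$ between $x$ and $y$. Indeed, if $|x-y|\le\delta(x)/2$, use the next derivative; otherwise use $\delta(x),\delta(y)\le3|x-y|$.

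Also $\int p_0^2\approx1$, because $H=\ell_1/4$ on the cube $(\operatorname{supp}\pi_1^+)^3$. So $p_0$ is $(\beta,O(1))$-smooth. Moreover $d\mu\approx\delta^{2\beta}d\nu$, where $\nu$ is the product probability measure proportional to $\prod_i\cosh^{-2}x_i$.

**The bisection.** Since $H$ is odd and vanishes only on a null set, $\{H>0\}$ is a bisection. Approximate its indicator by $\min(1,kH_+)$. The gradient is at most $k$, and it vanishes almost everywhere outside $\{0<H<1/k\}$. On that set, some coordinate satisfies $0<\zeta(x_i)<1/k$. So for large $k$, the set has $\nu$-measure $O(2^n/k)$, and $\delta\le2\epsilon$ on it. The perimeter is therefore $O(2^n\epsilon^{2\beta})$, as claimed.

**Each side is well connected.** Fix a bounded Lipschitz $u$. Write

$$\mathcal E=\int\delta^{2\beta}|\nabla u|^2d\nu,\qquad a_j^\pm=\int u\,d(\pi_j^\pm)^{\otimes3}.$$

For $0\le t<\ell_1/4$, the set $U=\{\zeta>t\}$ contains the support of $\pi_1^+$, and $\{H>t\}$ is the set of points with at least two coordinates in $U$. Take independent $x\sim\nu$ and $y\sim(\pi_1^+)^{\otimes3}$. On the event $x_1,x_2\in U$, make the moves

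$$x\to(x_1,x_2,y_3)\to(y_1,x_2,y_3)\to y.$$

Each move is along a full line contained in $\{H>t\}$. The one-dimensional factor of $\nu$ satisfies a Poincaré inequality, and $\pi_1^+$ has bounded density with respect to it. Apply this to each move, and treat the other two pairs of coordinates in the same way. We obtain

$$\int_{H>t}(u-a_1^+)^2d\nu\lesssim\int_{H>t}|\nabla u|^2d\nu.$$

For $t\ge\ell_1/4$ the set is empty. The same estimate holds on all of $\mathbb R^3$, and on $\{H<-t\}$ with $a_1^-$ in place of $a_1^+$. Integrate against $d(t^{2\beta})$, and use $\delta^{2\beta}\approx\epsilon^{2\beta}+H_+^{2\beta}+H_-^{2\beta}$. This gives

$$\operatorname{Var}_\mu(u)\lesssim\mathcal E+(a_1^+-a_1^-)^2.\tag{A.1}$$

**The two sides are connected to each other.** Pass from $(\pi_j^+)^{\otimes3}$ to $(\pi_{j+1}^+)^{\otimes3}$ one factor at a time. Suppose the first factor is changing and the others are $\pi',\pi''\in\{\pi_j^+,\pi_{j+1}^+\}$. The two distribution functions differ by at most $2^{1-j}$. By integration by parts and Cauchy–Schwarz, the mean of $u$ changes by at most

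$$2^{1-j}\Big(\iint\int_0^1|\partial_1u|^2\,dx_1\,d\pi'\,d\pi''\Big)^{1/2}.$$

On the domain of integration $H\gtrsim\ell_j$, and $\pi'\otimes\pi''$ has density $O(v_j^{-2})$. The negative side is symmetric. Hence

$$|a_j^\pm-a_{j+1}^\pm|\lesssim2^{-j}v_j^{-1}\ell_j^{-\beta}\sqrt{\mathcal E}=2^{(\beta-1)j}v_j^{-1-\beta}\sqrt{\mathcal E}.$$

The same argument, now using $\delta\ge\epsilon$ and $v_n\approx1$, gives $|a_n^+-a_n^-|\lesssim2^{(\beta-1)n}\sqrt{\mathcal E}$. Summing yields $|a_1^+-a_1^-|\lesssim\Gamma_n\sqrt{\mathcal E}$. Since $\Gamma_n\gtrsim1$, inequality (A.1) gives $\lambda_2(p_0)\gtrsim\Gamma_n^{-2}$. ∎

## B Spectral Cut Upper Bounds follow from Fisher–Buser

We show that a smooth nonnegative function puts little mass where its logarithmic derivative is large. Constants here may depend on $d,\beta,M,m$.

**Lemma B.1.** *Let $1<\beta\le5/2$, and let $g\ge0$ have $C^\beta([-1,1])$ norm at most $1$. For $0<r\le1/4$, let*

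$$E=\{x\in[-\tfrac12,\tfrac12]:r|g'(x)|>g(x)\}.$$

*Then $\int_Eg^2\lesssim r^{2\beta}$.*

*Proof.* From $x\in E$, move a distance $2r$ in the direction in which $g$ decreases, and apply Taylor's theorem together with $g\ge0$. For $\beta\le2$, this gives $g(x)<r|g'(x)|\le(2r)^\beta$, and we are done.

For $\beta=2+\alpha$ with $0<\alpha\le1/2$, it gives

$$g(x)<r|g'(x)|\le2r^2g''(x)+6r^{2+\alpha}.\tag{B.1}$$

So the points of $E$ where $g''\le r^\alpha$ contribute $O(r^{2\beta})$.

Take any other $x\in E$, and put $a=g''(x)\in(r^\alpha,1]$. Let $J_x\subset[-1,1]$ be the interval of radius $(a/2)^{1/\alpha}$ about $x$. On it, $a/2\le g''\le3a/2$. By (B.1), we have $g\le9r^2a$ and $|g'|\le9ra$ on $E\cap J_x$. Since $g'$ increases at rate at least $a/2$, the set $E\cap J_x$ has measure at most $36r$. Therefore

$$\int_{E\cap J_x}g^2\lesssim r^5a^2\approx r^5a^{2-1/\alpha}|J_x|\le r^{4+2\alpha}|J_x|.$$

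The last step uses $a>r^\alpha$ and $\alpha\le1/2$. By the Besicovitch covering theorem, a subfamily of the $J_x$ with bounded overlap covers all these points. Summing over it proves the lemma. ∎

*Proof (of the upper bounds in Theorem 1.5).* If $\beta=1$, then $p\in H^1$ and $J=I/m\lesssim1$. If $J\le\Phi$, then $B\lesssim\Phi$. Otherwise $\sqrt J/\Phi\ge\Phi^{-1/2}$. In both cases $B\lesssim\log^{-2}(1/\Phi)$, and we apply Theorem 1.6 and (1.1).

Let $1<\beta\le5/2$. Wherever $|\nabla p|>tp$, some coordinate satisfies $(\sqrt d/t)|\partial_ip|>p$. Apply Lemma B.1 with $r=\sqrt d/t$ on the coordinate lines through each cube $z+[-\frac12,\frac12]^d$, after dividing $p$ by its local $C^\beta$ norm. Summing over $i$ and $z$ gives

$$\mu(|\nabla\log p|>t)\lesssim t^{-2\beta}$$

for $t\ge4\sqrt d$. For smaller $t$ this is trivial. Corollary 1.7 with $q=2\beta$ and (1.1) now give $\Phi_{\rm spec}\lesssim\Phi^{(\beta-1)/(2\beta-1)}$.

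If $\beta>5/2$, then $p$ is $(5/2,O(M))$-smooth, and the previous case gives the exponent $3/8$. ∎

## C Proof of the Buser Inequality on Densities

Section C.2 reduces Theorem 1.6 to two lemmas. Section C.3 provides three tools, and Section C.4 uses them to prove the lemmas. All constants are absolute.

### C.1 Notation

Normalize $\int p^2=1$ and fix a measurable set $A$.

- $Z$ is a standard Gaussian vector in $\mathbb R^d$, and $P_rg(x)=\mathbb E\,g(x+rZ)$.
- $\chi_h(x)=|1_A(x+h)-1_A(x)|$.
- $D(h)=\int p(x)^2\chi_h(x)\,dx$.
- $F(h)=\int\min(p(x),p(x+h))^2\chi_h(x)\,dx$. Note that $F\le D$.
- $Q(h)=\int\big(p(x)-2p(x+h)+p(x+2h)\big)^2dx$.
- $W(h)=\int(4|h\cdot\nabla p|-p)_+^2\,dx$.
- A bar denotes a Gaussian average, as in $\bar D(r)=\mathbb E\,D(rZ)$.

We have $\bar D(r)=\int|P_r1_A-1_A|\,d\mu$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, we also have $\bar W(r)=\omega(4r)$.

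### C.2 Rayleigh Quotient Bound

**Lemma C.1 (Crossing Bound).** *For every $r>0$, $\bar D(r)\le4r\operatorname{Per}(A)+\omega(4r)$.*

**Lemma C.2 (Test Function).** *Let $0<m\le1/2$, $\Phi>0$ and $B=B(p,m,\Phi)$. There is a radius $r\in\{2^k:k\in\mathbb Z\}$ such that*

$$\Phi/r\lesssim B,\qquad\omega(r)\le2^{-10}m,$$

*and the following holds. For every set $A$ with*

$$\bar D(r)\le50\,rm\Phi+\omega(4r),\tag{C.1}$$

*there are $L>0$ and an $L$-Lipschitz $u:\mathbb R^d\to[0,1]$ satisfying*

$$\int(u-1_A)^2d\mu\le2^{-10}m,\qquad\int|\nabla u|^2d\mu+L^2\omega(r)\lesssim mB.$$

The bounds on $\Phi/r$, $\omega(r)$ and $L^2\omega(r)$ are needed only in Appendix D.

*Proof (of Theorem 1.6).* Lemma C.1 gives (C.1). The function $u$ from Lemma C.2 has standard deviation at least $\sqrt{m/2}-\sqrt m/32\ge\sqrt m/2$. Its Rayleigh quotient is therefore $O(B)$. ∎

### C.3 Useful Tools

For fixed $h$, we use a representative of $p$ that is absolutely continuous on almost every line parallel to $h$.

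**Lemma C.3 (Dips).** *Let $E_h$ be the set of $x$ such that $p(x+th)<p(x)/2$ for some $t\in[0,1]$. Then $\mu(E_h)\le W(h)$.*

*Proof.* For almost every $x\in E_h$, there is an interval of times on which $p(x+th)$ goes from $p(x)$ to $p(x)/2$ without exceeding $p(x)$. The integral of $4|h\cdot\nabla p|-p$ over that interval is at least $2p(x)-p(x)$. By Cauchy–Schwarz,

$$p(x)^2\le\int_0^1(4|h\cdot\nabla p|-p)_+^2(x+th)\,dt.$$

Now integrate over $x$. ∎

**Lemma C.4 (Sum over Scales).** *For $r>0$ and $r_j=2^jr$,*

$$\sum_{j\ge0}\frac{\bar D(r_j)}{r_j^2}\lesssim\frac{\bar D(r)}{r^2}+I.$$

*Proof.* Write $a,b,c$ for $p(x),p(x+h),p(x+2h)$. Either $\min(a,b)\ge a/4$, or else $a-2b+c\ge a/2$, because $c\ge0$. Thus

$$D(h)\le16F(h)+4Q(h).\tag{C.2}$$

Next, $\min(a,c)\le\min(a,b,c)+\frac12|a-2b+c|$, and $\chi_{2h}(x)\le\chi_h(x)+\chi_h(x+h)$. Using $(s+t)^2\le\frac32s^2+3t^2$, we get

$$F(2h)\le3F(h)+\tfrac34Q(h).$$

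Hence

$$\frac{\bar F(r_{j+1})}{r_{j+1}^2}\le\frac34\cdot\frac{\bar F(r_j)}{r_j^2}+\frac3{16}\cdot\frac{\bar Q(r_j)}{r_j^2}.$$

The sum $\sum_j\bar F(r_j)/r_j^2$ is finite, since $F\le1$. Summing the last inequality over $j$ and applying (C.2) gives

$$\sum_j\frac{\bar D(r_j)}{r_j^2}\lesssim\frac{\bar F(r)}{r^2}+\sum_j\frac{\bar Q(r_j)}{r_j^2}.$$

Finally, let $\mathcal Fp$ be the unitary Fourier transform of $p$. By Plancherel,

$$\bar Q(r_j)=\int|\mathcal Fp(\xi)|^2\,\mathbb E|1-e^{ir_jZ\cdot\xi}|^4d\xi\le\int|\mathcal Fp(\xi)|^2\min(16,\,3r_j^4|\xi|^4)\,d\xi.$$

Summing two geometric series shows that $\sum_jr_j^{-2}\min(16,3r_j^4|\xi|^4)\lesssim|\xi|^2$. So $\sum_j\bar Q(r_j)/r_j^2\lesssim I$. ∎

**Lemma C.5 (Averaged Mollification).** *Let $r>0$, $r_j=2^jr$, and let $K\ge1$ be an integer. There is a $\frac4{Kr}$-Lipschitz $u:\mathbb R^d\to[0,1]$ with*

$$\int(u-1_A)^2d\mu\le3\max_{0\le j<K}\bar D(r_j),\qquad\int|\nabla u|^2d\mu\le\frac{48}{K^2}\sum_{j=0}^{K-1}\frac{\bar D(r_j)}{r_j^2}.$$

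*Proof.* Let $u_j$ be $3P_{r_j}1_A-1$ truncated to $[0,1]$, and let $u$ be the average of $u_0,\dots,u_{K-1}$. For a unit vector $e$,

$$|\partial_eP_r1_A(x)|=r^{-1}\big|\mathbb E[(e\cdot Z)1_A(x+rZ)]\big|\le\frac1{r\sqrt{2\pi}}.$$

So $u_j$ is $2/r_j$-Lipschitz, which gives the Lipschitz bound on $u$.

Let $T_j=\{|P_{r_j}1_A-1_A|>1/3\}$. By Markov's inequality, $\mu(T_j)\le3\bar D(r_j)$. Outside $T_j$ we have $u_j=1_A$, and the first estimate follows by convexity.

Outside $T_j$, the function $u_j$ takes an extreme value, so its gradient vanishes almost everywhere there. A sum of distinct powers of two is at most twice its largest term. Therefore

$$|\nabla u|^2\le\frac4{K^2}\Big(\sum_j\frac{1_{T_j}}{r_j}\Big)^2\le\frac{16}{K^2}\sum_j\frac{1_{T_j}}{r_j^2}.$$

Integrating gives the second estimate. ∎

### C.4 Proofs for the Rayleigh Quotient Lemmas

*Proof (of Lemma C.1).* Let $g$ be Lipschitz with values in $[0,1]$. For $x\notin E_h$ and $t\in[0,1]$, we have $p(x)^2\le4p(x+th)^2$. Integrating along the segment gives

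$$\int_{E_h^c}p(x)^2|g(x+h)-g(x)|\,dx\le4\int|h\cdot\nabla g|\,d\mu.$$

Replacing $g$ by $1_A$ changes the left side by at most $5\|g-1_A\|_{L^1(\mu)}$. By Lemma C.3,

$$D(h)\le4\int|h\cdot\nabla g|\,d\mu+5\|g-1_A\|_{L^1(\mu)}+W(h).$$

Average over $h=rZ$, and let $g\to1_A$ as in Definition 1.1. ∎

*Proof (of Lemma C.2).* We treat the two terms of the minimum in Definition 1.4 separately.

**One scale.** Fix $s>0$, and let $B_s=\Phi^2+\Phi/s+\omega(s)/(ms^2)$. We prove the lemma with $B_s$ in place of $B$. Let $r$ be the largest power of two with

$$4r\le s,\qquad r\Phi\le2^{-20},\qquad\omega(4r)\le2^{-20}m.$$

One of these conditions fails at $2r$.

- If the first fails, then $\Phi/r\lesssim\Phi/s$.
- If the second fails, then $\Phi/r\lesssim\Phi^2$.
- Otherwise $8r\le s$ and $r^{-2}\lesssim\omega(8r)/(mr^2)\lesssim\omega(s)/(ms^2)$. Here we use $\Phi/r\le\Phi^2+r^{-2}$.

In every case $\Phi/r\lesssim B_s$. Now apply Lemma C.5 with $K=1$. By (C.1), $3\bar D(r)\le2^{-10}m$, and

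$$\int|\nabla u|^2d\mu+L^2\omega(r)\lesssim\frac{m\Phi}r+\frac{\omega(4r)}{r^2}\lesssim mB_s.$$

**Many scales.** Put $J=I/m$ and $t=\sqrt J/\Phi$. We prove the lemma with $\Phi^2+J/\log^2(2+t)$ in place of $B$. Let $t_0$ be a large absolute constant. If $t\le t_0$, use the first case with $s=1/\Phi$, for which $B_s\le2\Phi^2+J\lesssim\Phi^2$.

If $t>t_0$, let $r$ be the largest power of two not exceeding $(tJ)^{-1/2}$, and let $K=\lfloor\frac14\log_2t\rfloor$. Then

$$\frac\Phi r\le\frac{2J}{\sqrt t}\lesssim\frac J{\log^2(2+t)},\qquad\omega(r)\le r^2I\le\frac mt.$$

By (C.1), $\bar D(r)/r^2\le50m\Phi/r+16I\lesssim I$. Lemma C.4 then gives $\sum_j\bar D(r_j)/r_j^2\lesssim I$. In particular, $\bar D(r_j)\lesssim r_j^2I\le m/\sqrt t$ for $j<K$.

Take $u$ from Lemma C.5. For large $t_0$, both $\omega(r)$ and $\int(u-1_A)^2d\mu$ are at most $2^{-10}m$. Finally,

$$\int|\nabla u|^2d\mu+L^2\omega(r)\lesssim\frac I{K^2}\lesssim\frac{mJ}{\log^2(2+t)}.\qquad∎$$

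## D Proof of the Buser Inequality on Datasets

Both conclusions of Theorem 1.9 follow once we have a vector $f\in[0,1]^n$ with

$$\operatorname{Var}_G(f)\ge2^{-12}m,\qquad\mathcal E_G(f)\lesssim\sigma^2mB.\tag{D.1}$$

Indeed, (D.1) gives $\lambda_2(G)\lesssim\sigma^2B$. The graph Cheeger inequality says that the Shi–Malik cut satisfies $\sigma\Phi_G\le\sqrt{2\lambda_2(G)}$. This proves part 1.

For part 2, suppose the removed vertices have volume less than $b$, and let $U$ be the remaining set. Degrees are unchanged, so

$$\min_a\sum_{i\in U}\operatorname{vol}(\{i\})(f_i-a)^2\ge2^{-12}m-b\ge2^{-13}m.$$

The energy of $f$ has not increased, so the remaining graph also has $\lambda_2\lesssim\sigma^2B$. Each removed piece $T$ therefore severs weight $O(\sigma\sqrt B\operatorname{vol}T)$. The union of the pieces has volume between $b$ and $(1+b)/2\le3/4$, and summing over the pieces proves part 2.

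It remains to construct $f$. Below, $\gamma_s$ is the density of $sZ$, and $\|\cdot\|$ is the $L^2(dx)$ norm.

### D.1 From a Test Function to the Graph

We use three standard facts about a Gaussian measure $\gamma$ with identity covariance [BGL14]:

- The Poincaré inequality: $\operatorname{Var}_\gamma(h)\le\int|\nabla h|^2d\gamma$.
- The logarithmic Sobolev inequality: $\operatorname{Ent}_\gamma(h^2)\le2\int|\nabla h|^2d\gamma$.
- Concentration: if $v$ is $1$-Lipschitz with median $0$, then $\gamma(|v|>t)\le\Pr(|N|>t)$. In particular, $\int e^{v^2/4}d\gamma\le\sqrt2$.

**Lemma D.1.** *Let $v$ be bounded and $1$-Lipschitz, with $\gamma$-median $0$. Let $\psi$ be a finite positive combination of translates of $\gamma_1$. Then*

$$\int v^2\psi\,d\gamma\le56\int|\nabla v|^2\psi\,d\gamma+\int(8|\nabla\log\psi|-1)_+^2\,\psi\,d\gamma.$$

*Proof.* Let $\tilde v$ be $v$ truncated to $[-1,1]$. Put $h=\tilde v\sqrt\psi$ and $\mathcal D=\int|\nabla h|^2d\gamma$. Since $h$ has median $0$, Cauchy–Schwarz gives $(\int h\,d\gamma)^2\le\frac12\int h^2d\gamma$. The Poincaré inequality then gives $\int h^2d\gamma\le2\mathcal D$.

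By the variational formula for entropy,

$$\frac14\int v^2h^2d\gamma\le\operatorname{Ent}_\gamma(h^2)+\int h^2d\gamma\cdot\log\int e^{v^2/4}d\gamma\le3\mathcal D.$$

Since $v^2\psi\le(1+v^2)h^2$, we get

$$\int v^2\psi\,d\gamma\le14\mathcal D\le28\int|\nabla v|^2\psi\,d\gamma+7\int\tilde v^2|\nabla\log\psi|^2\psi\,d\gamma.$$

Where $|\nabla\log\psi|\le1/4$, we have $7\tilde v^2|\nabla\log\psi|^2\le v^2/2$, and this part is absorbed into the left side. Elsewhere, the same quantity is at most $\frac12(8|\nabla\log\psi|-1)^2$. ∎

**Lemma D.2 (Transfer).** *Let $s=\sigma/\sqrt2$ and $\psi=\kappa\sum_i\gamma_s(\cdot-x_i)$, where $\kappa>0$. For an $L$-Lipschitz $u:\mathbb R^d\to[0,1]$, put*

$$\Delta=56s^2\int\psi^2|\nabla u|^2+s^2L^2\int(8s|\nabla\psi|-\psi)_+^2.$$

*Then there is an $f\in[0,1]^n$ with*

$$\|\psi\|^2\,\mathcal E_G(f)\le2\Delta,\qquad\|\psi\|\sqrt{\operatorname{Var}_G(f)}\ge\min_{a\in[0,1]}\|(u-a)\psi\|-\sqrt\Delta.$$

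*Proof.* Rescale space so that $s=1$. Let $f_i$ be a median of $u(x_i+Z)$. On pairs $(i,y)$, consider the measure $d\theta=\kappa\gamma_1(y-x_i)\psi(y)\,dy$. Apply Lemma D.1 to $(u-f_i)/L$ and the Gaussian centered at $x_i$, and sum over $i$. This gives

$$\int(f_i-u(y))^2d\theta\le\Delta.$$

Since $\gamma_1*\gamma_1=\gamma_{\sqrt2}$, the graph weights factor as

$$\|\psi\|^2w_{ij}=\kappa^2\int\gamma_1(y-x_i)\gamma_1(y-x_j)\,dy.$$

The energy bound follows from $(f_i-f_j)^2\le2(f_i-u(y))^2+2(f_j-u(y))^2$. The marginals of $\theta$ are $\|\psi\|^2\operatorname{vol}$ and $\psi^2dy$. So the variance bound is the triangle inequality in $L^2(\theta)$, with $a$ equal to the mean of $f$. ∎

### D.2 Arbitrary Datasets

*Proof (of Theorem 1.9).* The statement is invariant under dilation, so take $\sigma=\sqrt2$. For $T\subset\{1,\dots,n\}$, let

$$p_T=\kappa\sum_{i\in T}\gamma_{1/\sqrt2}(\cdot-x_i).$$

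Choose $\kappa$ so that $p=p_S+p_{S^c}$ has $\|p\|=1$. Then $p$ is proportional to $\hat p$. The function $\psi=P_{1/\sqrt2}\,p$ is the one in Lemma D.2, with $s=1$. Write $V=\|\psi\|^2\le1$. Convolving Gaussians gives

$$\langle p_T,P_1p_{T'}\rangle=V\sum_{i\in T,\,j\in T'}w_{ij}.\tag{D.2}$$

Let $r$ be the radius that Lemma C.2 assigns to $p,m,\Phi$.

**Trivial cases.** The vector $1_S$ has variance at least $m/2$ and energy $\operatorname{cut}(S)\le\min(m,\sqrt2\,m\Phi)$. It satisfies (D.1) if $r<8$, since then $\Phi\lesssim B$. It also satisfies (D.1) if $B\ge c_0$, where $c_0$ is a small absolute constant chosen below. So assume $r\ge8$ and $\Phi^2\le B<c_0$. In particular, $r$ is an integer.

**Comparing $p$ and $\psi$.** By Lemma C.3, both $(p-2p(\cdot+h))_+$ and $(p(\cdot+h)-2p)_+$ have squared norm at most $W(h)$. Average over $h=Z/\sqrt2$. By Jensen's inequality, $(p-2\psi)_+$ and $(\psi-2p)_+$ have squared norm at most $\omega(4)$. Hence, for every bounded $g$,

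$$\|gp\|\le2\|g\psi\|+\|g\|_\infty\sqrt{\omega(4)},\qquad\|g\psi\|\le2\|gp\|+\|g\|_\infty\sqrt{\omega(4)}.\tag{D.3}$$

Since $\omega(4)\le\omega(r)\le2^{-10}m$, taking $g=1$ shows that $V\ge1/16$.

**From the graph cut to a set.** Let $A=\{p_S>p_{S^c}\}$. Then $p\le2p_S$ on $A$, and $p\le2p_{S^c}$ on $A^c$. By (D.2),

$$\bar F(1)\le2\langle p1_A,P_1(p1_{A^c})\rangle\le8\operatorname{cut}(S)\le8\sqrt2\,m\Phi.$$

Suppose $x\notin E_{rh}$ and $\chi_{rh}(x)=1$. Then one of the $r$ consecutive steps of size $h$ from $x$ crosses the cut, and $p\ge p(x)/2$ at both ends of that step. By Lemma C.3,

$$D(rh)\le4rF(h)+W(rh).$$

Averaging over $h=Z$ proves (C.1), because $32\sqrt2<50$.

Next we check that $A$ is balanced. Split $p_S=p_S1_A+p_S1_{A^c}$, and note that the second part is at most $p_{S^c}$. Since $P_1$ is a contraction,

$$V(\operatorname{vol}S-\operatorname{cut}S)=\langle p_S,P_1p_S\rangle\le\|p_S1_A\|^2+2\langle p_{S^c},P_1p_S\rangle\le\mu(A)+2V\operatorname{cut}S.$$

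For small $c_0$ we have $3\operatorname{cut}S\le m/2$, so $\mu(A)\ge m/32$. The same argument gives $\mu(A^c)\ge m/32$. Thus $\operatorname{Var}_\mu(1_A)\ge m/64$.

**Back to the graph.** Take $u$ from Lemma C.2 and $f$ from Lemma D.2. By Jensen's inequality and $\Pr(|N|\ge1)\ge1/4$,

$$\int(8|\nabla\psi|-\psi)_+^2\le\int(8|\nabla p|-p)_+^2\le4\,\omega(8).$$

Combine this with (D.3) for $g=|\nabla u|$, and recall that $r\ge8$. We get

$$\Delta\lesssim\int|\nabla u|^2d\mu+L^2\omega(r)\lesssim mB.$$

Since $V\ge1/16$, this proves the energy bound in (D.1).

For every $a\in[0,1]$, we have $\|(u-a)p\|\ge\sqrt m/8-\sqrt m/32$. Then (D.3) gives $\|(u-a)\psi\|\ge\sqrt m/32$. For small $c_0$, we have $\sqrt\Delta\le\sqrt m/64$. Lemma D.2 and $V\le1$ now give $\operatorname{Var}_G(f)\ge2^{-12}m$, which completes (D.1). ∎

### D.3 Independent Samples

*Proof (of Theorem 1.10).* Use Lemma D.2 with $\kappa=1/n$, so that $\mathbb E\psi=P_sp$. By independence,

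$$\mathbb E\|\psi-P_sp\|^2+s^2\,\mathbb E\|\nabla\psi-\nabla P_sp\|^2\le\frac{\|\gamma_s\|^2+s^2\|\nabla\gamma_s\|^2}n=O_d\Big(\frac1{ns^d}\Big).\tag{D.4}$$

So $\|\psi-p\|\to0$ and $s\|\nabla\psi\|\to0$ in probability.

Let $u$ be the Lipschitz function from the proof of Theorem 1.6. It does not depend on $n$, and it satisfies $\operatorname{Var}_\mu(u)\ge m/4$ and $\int|\nabla u|^2d\mu\lesssim mB$. Therefore, in probability,

$$\frac\Delta{s^2\|\psi\|^2}\to56\int|\nabla u|^2d\mu,\qquad\min_{a\in[0,1]}\frac{\|(u-a)\psi\|^2}{\|\psi\|^2}\to\operatorname{Var}_\mu(u).$$

Since $s\to0$, Lemma D.2 gives (D.1) with probability tending to $1$. ∎

Finally, apply (D.4) with $s=\sigma/2$. If $\sigma\to0$ and $n\sigma^{d+2}\to\infty$, it shows that the normalized estimate $\hat p$ converges to $p$ in $H^1$, in probability. Hence $I(\hat p)\to I(p)$, as stated in Section 1.3.1.
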